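# THE ORACLE LADDER IS A POWER LAW: $l$ FIXED PRECONDITIONED STEPS HAVE MINIMAX EXCESS RISK $\min(l,d)^{-1+o(1)}$ IN NOISY IN-CONTEXT REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained transformer can be scored by the number of fixed preconditioned gradient steps needed to match its in-context error. Existing lower bounds for such steps count polynomial degree, and they decay exponentially in the number of steps. We show that with label noise the minimax rate is a power law.

Consider Bayesian linear regression in dimension $d$ with a fixed ridge parameter $\lambda>0$, on designs whose empirical covariance has spectrum in a fixed interval $[1,\kappa]$, $\kappa>1$. Over all sequences of $l$ fixed matrix preconditioners, the smallest worst-case excess risk per coordinate is $\min(l,d)^{-1+o(1)}$. This is also the minimax depth scaling law of linear self-attention in its canonical parametrisation. The lower bound allows arbitrary real preconditioners. The upper bound is an explicit construction that gives up a few coordinates and uses them as memory.

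As a consequence, optimal preconditioners break rotational symmetry. On noisy isotropic Gaussian regression with $n/d\to\alpha>1$ examples per dimension, the limiting excess risk of scalar steps stays above a positive constant for every $l$, while that of matrix steps tends to zero with $l$.

## 1 INTRODUCTION

Linear self-attention (LSA) can run gradient descent on the examples in its prompt (von Oswald et al., 2023). In the canonical parametrisation, $l$ layers are exactly $l$ steps whose preconditioners are learned once and then held fixed (Ahn et al., 2023). Anonymous (2027) turns this class into a measuring device, the *oracle ladder*, and contrasts it with the context-adaptive update that attains the Bayes floor. Their Corollary 3 shows that every rung falls short of the floor on a suitable ensemble, because an $l$-step preconditioner is a polynomial of degree less than $l$ in the covariance.

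This leaves the scale of the ladder undetermined. On well-conditioned designs the degree bound is exponentially small in $l$, which suggests that each rung gains a constant factor. It has not been shown that any chain attains this rate. We ask how many fixed steps it takes to replace one adaptive update, and determine the minimax answer up to a subpolynomial factor. Throughout, $\lambda>0$ and $\kappa>1$ are fixed.

1. **Lower bound.** Every chain of $l$ fixed steps has excess risk at least $c/\min(l,d)$ on some design with spectrum in $[1,\kappa]$. The preconditioners may be non-symmetric, singular or arbitrarily large.
2. **Matching construction.** An explicit chain has excess risk at most $\min(l,d)^{-1+o(1)}$ on all such designs at once.
3. **Calibration.** In high dimension, reaching worst-case excess risk $\varepsilon$ takes $\varepsilon^{-1+o(1)}$ rungs. Without noise, or with explicit weight decay, $O(\log(1/\varepsilon))$ steps suffice.
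4. **Symmetry breaking.** On high-dimensional noisy Gaussian tasks with more examples than dimensions, long chains with scalar preconditioners are suboptimal by an unbounded factor in excess risk, although the task distribution is rotation invariant.

## 2 RELATED WORK

**Transformers as iterative solvers.** Ahn et al. (2023) identify canonical LSA with preconditioned gradient descent. For noiseless Gaussian tasks they analyse critical points whose preconditioners are multiples of the inverse covariance. Gatmiry et al. (2024) show that restricted linear attention solves noiseless problems in $O(\sqrt\kappa\log(1/\varepsilon))$ layers, with a matching dependence on $\kappa$ in their lower bound. Layers that also update the features can converge much faster (Vladymyrov et al., 2024; Giannou et al., 2024). Bordelon et al. (2025) derive depth scaling laws in a solvable model of deep linear attention.

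The closest statement to Theorem 1 is Corollary 3 of Anonymous (2027). No argument based on degree alone can give Theorem 1, since polynomials approximate the ridge preconditioner exponentially well.

**Implicit regularisation.** A fixed chain descends the unregularised loss, so its shrinkage is implicit. Ali et al. (2019) show that early-stopped gradient flow comes within a constant factor of the risk of ridge regression. Our results describe how fast the remaining gap can be closed when all matrix step sizes are allowed.

**Techniques.** Several ingredients are classical. Determinants are affine along rank-one lines, a fact central to polyconvexity (Ball, 1977). Real-rooted polynomials are log-concave in modulus between their roots. Minimising a penalised difference is the standard comparison device for viscosity solutions (Crandall et al., 1992). The construction uses the iteration of Schulz (1933). It also draws on computation with few registers (Ben-Or & Cleve, 1992) and on the rescaled infinitesimals of approximate algebraic computation (Bini, 1980; Bringmann et al., 2018).

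## 3 SETTING

**Tasks.** We follow Anonymous (2027). The weights are $w\sim\mathcal N(0,I_d)$. The labels are $y_i=w^\top x_i+\tau z_i$ for $i\le n$, with independent standard Gaussian $z_i$. The query is $x_q\sim\mathcal N(0,I_d)$. We write
$$\Sigma=\tfrac1n\sum_i x_ix_i^\top,\qquad b=\tfrac1n\sum_i x_iy_i,\qquad \lambda=\tau^2/n .$$
Thus $\Sigma$ always denotes the *empirical* covariance. The Bayes estimator is the context-adaptive update $w^\star=(\Sigma+\lambda)^{-1}b$. The design family is
$$\mathcal K=\{\Sigma=\Sigma^\top:\ I\preceq\Sigma\preceq\kappa I\}.$$

**The oracle ladder.** A *chain* in $\mathcal O_l^{\rm fix}$ is a sequence $\mathbf M=(M_1,\dots,M_l)$ of real $d\times d$ matrices that do not depend on the prompt. It computes
$$w_0=0,\qquad w_k=w_{k-1}+M_k(b-\Sigma w_{k-1}),$$
and predicts $x_q^\top w_l$. All steps are optimised jointly.

**Architecture.** A canonical LSA layer has $P=e_{d+1}e_{d+1}^\top$ and $Q=\mathrm{diag}(A_k,0)$. It leaves the features unchanged and replaces the residual labels $y_i-x_i^\top w_{k-1}$ by $y_i-x_i^\top w_k$, with $M_k=-A_k^\top$. Hence $\mathcal O_l^{\rm fix}$ is exactly the class of canonical depth-$l$ models.

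**Risk.** The excess risk per coordinate and its minimax value are
$$\mathcal E(\mathbf M,\Sigma)=\tfrac1d\,\mathbb E\big[\|w_l-w^\star\|^2\mid\Sigma\big],\qquad 
\mathcal E^\star(l,d)=\inf_{\mathbf M}\sup_{\Sigma\in\mathcal K}\mathcal E(\mathbf M,\Sigma).$$
Define the residual matrices
$$R(\Sigma)=(I-M_l\Sigma)\cdots(I-M_1\Sigma),\qquad R^\star(\Sigma)=\lambda(\Sigma+\lambda)^{-1}.$$
Then $w_l-w^\star=(R^\star-R)\Sigma^{-1}b$, and $\Sigma^{-1}b$ has covariance $I+\lambda\Sigma^{-1}$. On $\mathcal K$ this gives
$$\tfrac1d\|R-R^\star\|_F^2\ \le\ \mathcal E(\mathbf M,\Sigma)\ \le\ \tfrac{1+\lambda}d\|R-R^\star\|_F^2. \tag{1}$$

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $\lambda$. Unmarked matrix norms are operator norms.

## 4 INSTRUMENTS

**Truncated log-determinant.** Along a line $\Sigma+tvv^\top$, each factor of $R$ has an affine determinant. So $\log|\det R|$ is concave between its singularities, whereas $\log\det R^\star$ is strictly convex. A chain can escape this conflict by making $R$ singular in a few directions, at little cost in risk. To measure how far the escape goes, set
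$$\mu=\frac{\lambda}{2(\kappa+\lambda)},\qquad \Psi(\Sigma)=\sum_{i=1}^d\log\max\{\sigma_i(R(\Sigma)),\mu\},\qquad \Psi^\star(\Sigma)=\log\det R^\star(\Sigma).$$
Let $r(\Sigma)$ be the number of singular values of $R(\Sigma)$ that are at most $\mu$. We call the corresponding directions *sacrificed*.

Put $\varepsilon(\Sigma)=\|R-R^\star\|_F/\sqrt d$. Mirsky's inequality states that $\sum_i(\sigma_i(R)-\sigma_i(R^\star))^2\le\|R-R^\star\|_F^2$. On $\mathcal K$ all singular values of $R^\star$ are at least $2\mu$, and $\log\max\{\cdot,\mu\}$ is $1/\mu$-Lipschitz. Therefore
$$|\Psi-\Psi^\star|\le\varepsilon(\Sigma)\,d/\mu,\qquad r(\Sigma)\le\varepsilon(\Sigma)^2d/\mu^2. \tag{2}$$

**Scratch coordinates.** The construction uses the same escape. It solves the least-squares problem on a small set of coordinates, so that the gradient vanishes there. Small deviations from this solution can then store data. The difficulty is that the unknown $\Sigma$ couples this memory to every other coordinate and distorts each reading of it. Lemmas 7 and 8 in Appendix A remove both effects.

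## 5 THEORY

Appendix A contains all proofs. The two theorems express one trade-off: $r$ sacrificed directions cost about $r/d$ in risk, and over $l$ steps they can serve about $lr$ other directions.

**Theorem 1 (Lower bound for every chain).** *Let $\kappa>1$ and $\lambda>0$. For all $l,d\ge1$,*
$$\mathcal E^\star(l,d)\ \ge\ \min\Big\{\varepsilon_0^2,\ \frac{\mu^2}{4\min(l,d)}\Big\},\qquad \varepsilon_0=\frac{\mu(\kappa-1)^2}{64(\kappa+\lambda)^2}.$$

For $\kappa=1$ a single step is exact. Theorem 1 shows that any uncertainty about the covariance, however small, eventually forces the power law.

**Theorem 2 (Matching construction).** *Let $\kappa>1$ and $\lambda>0$. If $m=\min(l,d)$ exceeds a constant depending on $\kappa$ and $\lambda$, there is a chain in $\mathcal O_l^{\rm fix}$ with $\|M_k\|\le\exp((\log m)^C)$ and*
$$\sup_{\Sigma\in\mathcal K}\mathcal E(\mathbf M,\Sigma)\ \le\ \frac{\exp\big(C(\log\log m)^2\big)}{m}.$$
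*Consequently $\mathcal E^\star(l,d)=\min(l,d)^{-1+o(1)}$ as $\min(l,d)\to\infty$.*

**Corollary 3 (Calibration of the ladder).** *For small $\varepsilon$ and $d\ge\varepsilon^{-2}$, the least $l$ with $\mathcal E^\star(l,d)\le\varepsilon$ satisfies*
$$c\,\varepsilon^{-1}\ \le\ l\ \le\ \varepsilon^{-1}\exp\big(C(\log\log\varepsilon^{-1})^2\big).$$

By comparison, the iteration $w\leftarrow w+(\kappa+\lambda)^{-1}(b-\Sigma w-\lambda w)$ contracts to $w^\star$ and needs $O(\log(1/\varepsilon))$ steps. Removing the term $\lambda w$ thus has an exponential cost that no choice of preconditioners can avoid.

## 6 GENERALITY

**Gaussian tasks.** Theorem 2 is uniform in $\Sigma$, so it also applies to random designs. There it shows that the jointly optimised ladder does not inherit the symmetry of the data.

**Proposition 4 (Symmetry breaking).** *Let $x_i\sim\mathcal N(0,I_d)$ be independent, with $n/d\to\alpha\in(1,\infty)$ and $\tau^2/n=\lambda>0$. There is $c_0(\alpha,\lambda)>0$ such that, for every $l$,*
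$$\liminf_{d\to\infty}\ \inf_{M_k=\eta_kI}\mathbb E\,\mathcal E(\mathbf M,\Sigma)\ge c_0 .$$
*In contrast, as $l\to\infty$,*
$$\limsup_{d\to\infty}\ \inf_{\mathbf M}\mathbb E\,\mathcal E(\mathbf M,\Sigma)\le l^{-1+o(1)}.$$
*Hence, for all large $l$ and then all large $d$, no canonical LSA with scalar preconditioners is a global minimiser of the population loss within the canonical class.*

The proposition requires noisy labels and allows non-symmetric preconditioners. It does not conflict with the noiseless analysis of Ahn et al. (2023).

**A single hard ensemble.** The hard design in Theorem 1 depends on the chain. For chains with small steps, one rotation-invariant distribution suffices.

**Proposition 5 (Average case for small steps).** *With probability $1/2$ let $\Sigma=\frac{1+\kappa}2I$. Otherwise let $\Sigma$ have a Haar eigenbasis and independent eigenvalues uniform on $\{1,\kappa\}$. Every $l$-step chain with $\|M_k\|\le1/(2\kappa)$ satisfies $\mathbb E\,\mathcal E(\mathbf M,\Sigma)\ge c/l$.*

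## 7 DISCUSSION

Under label noise, the minimax cost of fixed steps is governed by memory. A step can read the gradient but cannot read the iterate, and weight decay needs the iterate. A chain can make up for this by turning a fraction $\varepsilon$ of its coordinates into storage and passing the others through it, which takes about $1/\varepsilon$ rounds. Theorem 1 shows that no other strategy does substantially better.

This affects how ladder placements should be read. On the minimax ladder, a model's rung is roughly the reciprocal of its excess risk. A model that performs $L$ ordinary steps with weight decay sits at a rung exponential in $L$ once $d$ is large. A high placement is therefore not evidence that many iterations were performed.

## 8 LIMITATIONS

The two bounds differ by the factor $\exp(C(\log\log m)^2)$, and we have not optimised the dependence on $\kappa$ and $\lambda$. The lower bound for arbitrary chains is a worst-case statement. Its average-case version is proved only for small steps, and we do not determine the exponent for Gaussian designs. The construction uses matrices of widely different scales and has large constants. We do not claim that training finds it, or that the asymptotic rate is visible on the first few rungs. The paper contains no experiments.

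## A PROOFS

### A.1 The lower bound

**Lemma 6 (Concavity in most directions).** *For every chain and every $\Sigma$, there is a subspace $\mathcal H\subseteq\mathbb R^d$ of codimension at most $2l\,r(\Sigma)$ with the following property. For each $v\in\mathcal H$, the function $t\mapsto\Psi(\Sigma+tvv^\top)$ is smooth and concave near $t=0$.*

*Proof.* Write $r=r(\Sigma)$, $T_k=I-M_k\Sigma$ and $T_k(t)=T_k-tM_kvv^\top$. Let $R(t)=T_l(t)\cdots T_1(t)$. Let $V$ and $W$ be the spans of the $r$ right and left singular vectors of $R$ with singular value at most $\mu$. Then $RV\subseteq W$, and $R$ maps $V^\perp$ bijectively onto $W^\perp$.

For $0\le k\le l$ put
$$V_k=\ker\big(\Pi_{W^\perp}T_l\cdots T_{k+1}\big).$$
The map in brackets is onto $W^\perp$, because $\Pi_{W^\perp}R$ is. Hence $\dim V_k=r$. Also $V_0=V$, $V_l=W$ and $T_kV_{k-1}\subseteq V_k$.

Let $\mathcal H$ consist of the vectors $v$ such that, for $1\le k\le l$,
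$$v\perp V_{k-1}\qquad\text{and}\qquad \Pi_WT_l\cdots T_{k+1}M_kv=0 .$$
These are at most $2lr$ linear conditions. Fix $v\in\mathcal H$.

By the first condition, $T_k(t)=T_k$ on $V_{k-1}$, so $R(t)=R$ on $V$. By the second condition and descending induction on $k$,
$$\Pi_WT_l(t)\cdots T_k(t)=\Pi_WT_l\cdots T_k,$$
so $\Pi_WR(t)=\Pi_WR$. Thus $R(t)$ is the orthogonal direct sum of the constant block $R|_V$ and a block $\tilde R(t):V^\perp\to W^\perp$. The singular values of $\tilde R(0)$ exceed $\mu$, so for small $t$
$$\Psi(\Sigma+tvv^\top)=r\log\mu+\log|\det\tilde R(t)|.$$

The block $\tilde R(t)$ represents the map $\mathbb R^d/V_0\to\mathbb R^d/V_l$ induced by $R(t)$. This is the composition of the maps $\mathbb R^d/V_{k-1}\to\mathbb R^d/V_k$ induced by the $T_k(t)$. In fixed bases, each of these is a square matrix plus $t$ times a matrix of rank at most one, so its determinant is affine in $t$. Therefore
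$$\det\tilde R(t)=\det\tilde R(0)\prod_{k=1}^l(1-\gamma_kt)$$
with real $\gamma_k$. Each $\log(1-\gamma_kt)$ is smooth and concave near zero. □

**Proof of Theorem 1.** Fix a chain and let $\varepsilon=\sup_{\mathcal K}\varepsilon(\Sigma)$. By (1) it suffices to bound $\varepsilon^2$ from below, and we may assume $\varepsilon\le\varepsilon_0$. Put
$$s_0=\frac{\kappa+1}2,\qquad \Delta=\frac{\kappa-1}2,\qquad \beta=\frac1{4(\kappa+\lambda)^2},$$
so that $\varepsilon_0=\mu\beta\Delta^2/4$. Let $\Sigma^\circ$ minimise the continuous function
$$f(\Sigma)=\Psi(\Sigma)-\Psi^\star(\Sigma)+\beta\|\Sigma-s_0I\|_F^2$$
over the compact set $\mathcal K$.

Since $f(\Sigma^\circ)\le f(s_0I)$, inequality (2) gives
$$\|\Sigma^\circ-s_0I\|_F^2\le\frac{2\varepsilon d}{\mu\beta}\le\frac{\Delta^2d}2 .$$
So at most $d/2$ eigenvalues of $\Sigma^\circ$ lie in $\{1,\kappa\}$. The eigenvectors with eigenvalue in $(1,\kappa)$ span a space $\mathcal H'$ of dimension at least $d/2$. For $v\in\mathcal H'$, the matrix $\Sigma^\circ+tvv^\top$ lies in $\mathcal K$ for all small $|t|$.

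Suppose that $2l\,r(\Sigma^\circ)<d/2$. Then $\mathcal H\cap\mathcal H'$ contains a unit vector $v$, where $\mathcal H$ comes from Lemma 6 at $\Sigma^\circ$. Consider second derivatives at $t=0$ along $\Sigma^\circ+tvv^\top$.

- That of $\Psi$ is at most $0$.
- That of $-\Psi^\star$ is $-\big(v^\top(\Sigma^\circ+\lambda)^{-1}v\big)^2\le-4\beta$.
- That of the penalty is $2\beta$.

Their sum is negative, which contradicts minimality.

Hence $r(\Sigma^\circ)\ge d/(4l)$. Being a positive integer, it is also at least $1$. By (2),
$$\varepsilon^2\ge\mu^2\max\Big\{\frac1{4l},\frac1d\Big\}\ge\frac{\mu^2}{4\min(l,d)}.\qquad\square$$

### A.2 The construction

All estimates in this subsection are uniform in $\Sigma\in\mathcal K$ and in all dimensions. A *constant* matrix is one that does not depend on $\Sigma$.

**Schur complements.** For $X\subseteq[d]$, regard $\mathbb R^X$ as a coordinate subspace with projection $\Pi_X$. For $x\in\mathbb R^X$, let $J_Xx$ minimise $e^\top\Sigma e$ subject to $\Pi_Xe=x$. Then $S_X=\Sigma J_X$ maps $\mathbb R^X$ to itself and is the Schur complement of $\Sigma$ onto $X$. Its spectrum lies in $[1,\kappa]$, and $\|J_X\|\le\sqrt\kappa$.

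For $X'\subseteq X$ write $J^X_{X'}=\Pi_XJ_{X'}$. Minimising in two stages gives
$$J_{X'}=J_XJ^X_{X'},\qquad S_XJ^X_{X'}=S_{X'} .$$

The *energy norm* on $\mathbb R^X$ is $(x^\top S_Xx)^{1/2}$. In energy norms, $J^X_{X'}$ is an isometry and $\Pi_{X'}:\mathbb R^X\to\mathbb R^{X'}$ is a contraction. So is $I-\kappa^{-1}\Pi_AS_X$ for $A\subseteq X$. Energy and Euclidean operator norms differ by a factor of at most $\sqrt\kappa$.

**Gates.** A *gate on $X$* is a $\Sigma$-dependent linear map $G$ of $\mathbb R^X$. A chain *realises $G$ to precision $\xi$* if its residual satisfies
$$\sup_{\mathcal K}\|R-J_XG\,\Pi_X\|\le\xi .$$
The *cost* is the length of the chain. We use three facts.

*(G1) Native gates.* For constant $M$, the gate $I-MS_X$ is realised to precision $\xi$ at cost $O(\log((2+\|M\|)/\xi))$.

Indeed, a step with preconditioner $\kappa^{-1}\Pi_{X^c}$ fixes the range of $J_X$ and contracts $\mathbb R^{X^c}$ by the factor $1-1/\kappa$. Repeating it converges geometrically to $J_X\Pi_X$. We call this *cleaning*. Now clean, take one step with $M$, and clean again.

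*(G2) Compression.* Suppose that a gate $G$ on $X$, with $\|G\|\le\Lambda$ and $\Lambda\ge1$, is realised to precision $\xi$. For $X'\subseteq X$, its *compression* $\Pi_{X'}GJ^X_{X'}$ is realised on $X'$ to precision $O(\xi)$ at extra cost $O(\log(2\Lambda/\xi))$. To see this, clean for $X'$ before and after.

*(G3) Composition.* Suppose that $N$ gates on $X$ are each realised to precision $\xi$, and that all products of consecutive gates have norm at most $\Lambda$, with $\Lambda\ge1$. If $\sqrt\kappa N\Lambda\xi\le1$, concatenation realises the full product to precision $O(N\Lambda^2\xi)$.

Indeed, $\Pi_XJ_X=I$, so expanding in the errors bounds the total error by $\Lambda'((1+\Lambda'\xi)^N-1)$, where $\Lambda'=\sqrt\kappa\Lambda$.

**Readable maps.** A $\Sigma$-dependent linear map $F$ with domain $\mathbb R^X$ is *$\xi$-readable on $X$ at cost $N$* if
$$I-KF-MS_X$$
can be realised to precision $\xi$ at cost at most $N$, for all constant $K,M$ of norm at most $1/\xi$.

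The next lemma shows that sacrificing $2p$ coordinates allows one to read $p$ rows of a product.

**Lemma 7 (Reading a product).** *Let $X=Z_1\sqcup Z_2\sqcup X'$ with $|Z_1|=|Z_2|=p$. Let $\|F\|\le2\sqrt\kappa$, and let $H$ be the map obtained by stacking $S_X$ and $F$. Let $K_0,K_1,M$ be constant matrices of norm at most $2$, where $K_0$ and $K_1$ have $p$ rows. There are constants $C_1$ and $\xi_0>0$ such that the following holds for $\xi\le\xi_0$. If $F$ is $\xi^{C_1}$-readable on $X$ at cost $N\ge1$, then*
$$F'=(K_0H+K_1HMH)\,J^X_{X'}$$
*is $\xi$-readable on $X'$ at cost $C_1N\log^4(1/\xi)$.*

*Proof.* Put $\theta=\xi^3$ and $T=\lceil\kappa\log(1/\theta)\rceil$. Let $U_i:\mathbb R^p\to\mathbb R^{Z_i}$ be coordinate isometries. Write $X_1=Z_2\cup X'$, $J_1=J^X_{X_1}$ and $J_2=J^{X_1}_{X'}$. Define
$$D_1=U_1^\top S_XU_1,\qquad D_2=U_2^\top S_{X_1}U_2,\qquad Q_i=I-D_i/\kappa .$$
Since $\|Q_i\|\le1-1/\kappa$,
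$$\kappa^{-1}\sum_{t<T}D_iQ_i^t=I-Q_i^T=I+O(\theta). \tag{3}$$
The native gates
$$L_1=I-\kappa^{-1}\Pi_{Z_1}S_X\ \text{ on }X,\qquad L_2=I-\kappa^{-1}\Pi_{Z_2}S_{X_1}\ \text{ on }X_1$$
are energy contractions. They satisfy $L_iJ_i=J_i$ and $L_iU_i=U_iQ_i$.

*Step 1: form the product in $Z_1$.* Let $W=U_1K_1H$ and $Y=MH$. For $\sigma=\pm1$,
$$B_\sigma=(I+\theta^2Y)(I+\sigma\theta W)(I-\sigma\theta W-\theta^2Y)=I-\theta^2W^2-\sigma\theta^3WY+O(\theta^4).$$
Each of the three factors is available because $F$ is readable. Write $W^2=U_1P_2$ and $WY=U_1P_3$, where $P_3=K_1HMH$. For every $t\ge0$,
$$L_1^tB_\sigma J_1=J_1-U_1Q_1^t(\theta^2P_2+\sigma\theta^3P_3)J_1+O(\theta^4).$$

*Step 2: copy it to $Z_2$.* Follow $L_1^tB_\sigma$ by the native gate $I-\frac{\sigma}{2\kappa}U_2U_1^\top S_X$, and compress to $X_1$. Since $U_1^\top S_XJ_1=0$, the resulting gate is
$$G_{\sigma,t}=I+\tfrac1{2\kappa}U_2D_1Q_1^t(\sigma\theta^2P_2+\theta^3P_3)J_1+O(\theta^4).$$
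The terms of order $\theta^2$ cancel between the two signs:
$$G_{+,t}G_{-,t}=I+\kappa^{-1}\theta^3U_2D_1Q_1^tP_3J_1+O(\theta^4).$$
Multiply these over $t<T$, and append the compression of $I+\theta^3U_2K_0H$. By (3), we obtain a gate on $X_1$ of the form
$$G=I+\theta^3U_2(K_0H+K_1HMH)J_1+O(T\theta^4).$$

*Step 3: make it appear in the gradient.* Expanding to first order in $G-I$, and using $J_1J_2=J^X_{X'}$, gives
$$(GL_2)^TJ_2=J_2+\theta^3U_2\sum_{t<T}Q_2^tF'+O(T^2\theta^4).$$
Call this map $\Xi$. By (3) and $S_{X_1}J_2=S_{X'}$,
$$\Pi_{X'}\Xi=I+O(T^2\theta^4),\quad \Pi_{X'}S_{X_1}\Xi=S_{X'}+O(\theta^3),\quad U_2^\top S_{X_1}\Xi=\kappa\theta^3F'+O(T^2\theta^4).$$
Given constant $K',M'$ of norm at most $1/\xi$, follow $(GL_2)^T$ by the native gate
$$I-\big(\kappa^{-1}\theta^{-3}K'U_2^\top+M'\Pi_{X'}\big)S_{X_1},$$
and compress to $X'$. The result is $I-K'F'-M'S_{X'}+O(T^2\theta/\xi)$. For small $\xi$, the error is at most $\xi/(2\sqrt\kappa)$.

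*Precision and cost.* We formed products at four nested stages, each with $O(T)$ factors.

- Inside $G_{\sigma,t}$, all but four bounded factors are energy contractions.
- Inside $G$, every factor is $I+O(\theta^2)$.
- Inside $(GL_2)^T$, every factor has energy norm $1+O(\theta^3)$.
- The last product has two factors, of norm $O(\xi^{-10})$.

By (G2) and (G3), the loss of precision is a fixed power of $\xi$. For a large enough $C_1$, realising the elementary gates to precision $\xi^{C_1}$ therefore adds an error of at most $\xi/2$. There are $O(T^2)$ gates that read $F$. There are $O(T^3)$ native gates and compressions, each of cost $O(\log(1/\xi))$. Enlarging $C_1$ if necessary gives the stated cost. □

We now build a memory register. For $X\supseteq B$, define
$$a_X=I-J_B^X\Pi_B .$$
This is the energy-orthogonal projection of $\mathbb R^X$ onto $\mathbb R^{X\setminus B}$. It measures the deviation of the remaining scratch coordinates from their cleaned values.

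**Lemma 8 (A register).** *For small $\xi$ there is an integer $\nu\le C\log\log(1/\xi)$ with the following property. Let $[d]=A\sqcup B$ with $|A|=3^{\nu+1}p$. Let $A'\subset A$ have size $p$, and put $X=A'\cup B$. Let $\Omega$ be the projection onto any set of coordinates in $B$. Then each of $a_X$ and $a_X\Omega S_X$ is $\xi$-readable on $X$ at cost $\exp(C(\log\log(1/\xi))^2)$.*

*Proof.* Choose $A=A_0\supset\dots\supset A_{\nu+1}=A'$ with $|A_j|=3|A_{j+1}|$. Put $X_j=A_j\cup B$ and $a_j=a_{X_j}$. When passing from $X_j$ to $X_{j+1}$, abbreviate $\Pi=\Pi_{X_{j+1}}$ and $J=J^{X_j}_{X_{j+1}}$. The definitions give $\Pi a_j=a_{j+1}\Pi$, and hence $\Pi a_jJ=a_{j+1}$.

Define the Newton–Schulz sequence
$$F_0=\kappa^{-1}\Pi_A\Sigma,\qquad F_{j+1}=\Pi\,(2F_j-F_j^2)\,J .$$
By induction, $F_j$ takes values in $\mathbb R^{A_j}$ and vanishes on the range of $J_B^{X_j}$. Thus $a_jF_j=F_ja_j=F_j$, and
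$$a_{j+1}-F_{j+1}=\Pi\,(a_j-F_j)^2J .$$
The energy norm of $a_0-F_0$ is at most $1-1/\kappa$. Since $J$ is an isometry and $\Pi$ is a contraction, the energy norm of $a_j-F_j$ is at most $(1-1/\kappa)^{2^j}$. In particular $\|F_j\|\le2\sqrt\kappa$.

Let $N_j(\zeta)$ be the cost of $\zeta$-reading $F_j$ on $X_j$. By (G1), $N_0(\zeta)=O(\log(1/\zeta))$. Apply Lemma 7 with $Z_1,Z_2$ the two halves of $A_j\setminus A_{j+1}$. This gives
$$N_{j+1}(\zeta)\le C_1\log^4(1/\zeta)\,N_j(\zeta^{C_1}),$$
and hence
$$\log N_\nu(\zeta)=O\big(\nu^2+\nu\log\log(1/\zeta)\big).$$

Take $\zeta=\xi^{C_1}$, and choose $\nu=O(\log\log(1/\xi))$ so that $\|a_\nu-F_\nu\|\le\zeta^2/(2\sqrt\kappa)$. A chain that reads $F_\nu$ to precision $\zeta/2$ then reads $a_\nu$ to precision $\zeta$.

One more application of Lemma 7, with $F=a_\nu$, makes each of the maps
$$\Pi a_\nu J=a_X,\qquad \Pi a_\nu\Omega S_{X_\nu}J=a_X\Omega S_X$$
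$\xi$-readable on $X$ at the stated cost. □

**Proof of Theorem 2.** Let $q\le d$ be a large integer, and put $p=\lceil d/q\rceil$. Choose $h=O(\log q)$ with $(\kappa/(\kappa+\lambda))^h\le q^{-2}$, and set
$$\delta=q^{-3},\qquad \Lambda=(6/\delta)^h,\qquad \theta=q^{-2}\Lambda^{-2},\qquad \xi=\theta^4 .$$
Then $\log(1/\xi)=O(\log^2q)$. Take $A,A',B,X$ as in Lemma 8. This is possible for large $q$, because
$$|A|=3^{\nu+1}p\le d\,(\log q)^C/q<d . \tag{4}$$

*Step 1: factor the target.* Write $S=S_B$. Partition $B$ into $q$ blocks of size at most $p$, allowing empty blocks, with projections $P_1,\dots,P_q$. Let $\Omega_j=P_j+\dots+P_q$ and $Y_j=\Omega_jS$, with $Y_{q+1}=0$.

Conjugation by $S^{1/2}$ turns $Y_j$ into a symmetric matrix with spectrum in $[0,\kappa]$. Hence $\|(\lambda+Y_j)^{-1}\|\le\sqrt\kappa/\lambda$. Define
$$E_j=(\lambda+Y_{j+1})(\lambda+Y_j)^{-1}=I-P_jS(\lambda+Y_j)^{-1}.$$
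Consecutive products of the $E_j$ telescope, so they are bounded by a constant, and
$$E_q\cdots E_1=\lambda(\lambda+S)^{-1}. \tag{5}$$
Each $E_j$ changes at most $p$ coordinates, so its correction fits in the register.

*Step 2: realise one factor.* The polynomial
$$\pi(s)=\frac1{\kappa+\lambda}\sum_{i<h}\Big(\frac{\kappa-s}{\kappa+\lambda}\Big)^i$$
is within $q^{-2}/\lambda$ of $(s+\lambda)^{-1}$ on $[0,\kappa]$. Thus $\pi(Y_j)=(\lambda+Y_j)^{-1}+O(q^{-2})$.

Expand $\pi(s)=\sum_{t<h}c_t(1-\delta s)^t$. As a polynomial in $1-\delta s$, the function $(\kappa-s)/(\kappa+\lambda)$ has coefficients whose absolute values sum to at most $3/\delta$. Hence $\sum_t|c_t|\le\Lambda$.

Choose a constant $V:\mathbb R^{A'}\to\mathbb R^B$ with $VV^\top=P_j$. For $t=0,\dots,h-1$, apply the following gate on $X$:
$$I-\delta\,\Omega_jS_X+\delta\,a_X\Omega_jS_X+\theta c_tV^\top\Pi_BS_X . \tag{6}$$
It is available by Lemma 8. Describe $y\in\mathbb R^X$ by the coordinates $x=\Pi_By$ and $a=a_Xy$, and put
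$$g=\Pi_BS_Xy=Sx+O(\|a\|).$$
The third term in (6) cancels the effect of the second on the register. So (6) acts exactly as
$$x\mapsto x-\delta\,\Omega_jg,\qquad a\mapsto a+\theta c_tV^\top g .$$

Start from $y=J_B^Xx_0$ with $\|x_0\|=1$, so that the register is empty. Each gate is $I+O(q^{-2})$, so all states are bounded and the register has size $O(\theta\Lambda)$ throughout. It follows that after $t$ gates,
$$g=S(I-\delta Y_j)^tx_0+O(\theta\Lambda).$$
After all $h$ gates,
$$x=x_0+O(h\delta),\qquad a=\theta\,V^\top S\,\pi(Y_j)x_0+O(\theta^2\Lambda^2).$$
Now apply $I-\theta^{-1}Va_X$, again available by Lemma 8, and compress to $B$. The resulting gate is
$$I-P_jS\pi(Y_j)+O(h\delta+\theta\Lambda^2)=E_j+O(q^{-2}).$$

Consecutive products in this sequence have norm $O(1/\theta)$. By (G2) and (G3), the realisation error is $O(h\theta^{-2}\xi)=O(q^{-2})$. Thus $E_j$ is realised on $B$ to precision $O(q^{-2})$ at cost
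$$\omega(q)=\exp\big(C(\log\log q)^2\big).$$

*Step 3: compose.* By (5) and (G3), a chain of length at most $q\,\omega(q)$ has
$$R=J_B\,\lambda(\lambda+S)^{-1}\Pi_B+O(1/q).$$
The main term is bounded. It differs from $R^\star$ by a matrix of rank at most $3|A|$, because each of the following three changes has rank at most $|A|$.

- Replace $J_B$ by the inclusion of $\mathbb R^B$.
- Add $\Pi_A$, which yields $\lambda(\lambda+0\oplus S)^{-1}$.
- Replace $0\oplus S$ by $\Sigma$. Their difference has rank $|A|$, and hence so does the difference of their resolvents.

By (1) and (4),
$$\sup_{\mathcal K}\mathcal E=O\big(|A|/d+q^{-2}\big)\le(\log q)^C/q .$$

Take $q=\lfloor m/\omega(m)\rfloor$ and pad the chain with zero steps. This gives the stated risk bound. Finally, Lemma 7 is nested $\nu+1$ times, so every preconditioner has norm at most $\xi^{-C^{\nu+2}}\le\exp((\log m)^C)$, after enlarging $C$. □

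### A.3 Consequences

**Proof of Corollary 3.** For $\varepsilon<\varepsilon_0^2$, Theorem 1 forces $l\ge\mu^2/(4\varepsilon)$. Conversely, take $l=\lfloor\varepsilon^{-1}\exp(C'(\log\log\varepsilon^{-1})^2)\rfloor$. For small $\varepsilon$ we have $l\le d$ and $\log\log l\le2\log\log\varepsilon^{-1}$. Theorem 2 then gives $\mathcal E^\star(l,d)\le\varepsilon$ if $C'$ is large enough. □

**Proof of Proposition 4.** We use standard facts about Wishart matrices. The mean spectral measure of $\Sigma$ converges, weakly and in every moment, to the Marchenko–Pastur law. That law has a continuous positive density on the interior of $[(1-\alpha^{-1/2})^2,(1+\alpha^{-1/2})^2]$. The spectrum leaves any fixed neighbourhood of this interval with exponentially small probability, and each moment of $\|\Sigma\|$ is bounded in $d$ (Davidson & Szarek, 2001).

*Matrix steps.* Take a compact neighbourhood of the support in $(0,\infty)$, rescale it to $[1,\kappa]$, and apply Theorem 2. For fixed $l$, the preconditioners are bounded independently of $d$. The chain's estimate is a polynomial in $\Sigma$ applied to $b$, so $\mathcal E(\mathbf M,\Sigma)$ is bounded by a fixed polynomial in $\|\Sigma\|$. By Cauchy–Schwarz, the event that the spectrum leaves the neighbourhood contributes $o(1)$ as $d\to\infty$.

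*Scalar steps.* Here $R=\varphi(\Sigma)$, where $\varphi(s)=\prod_k(1-\eta_ks)$ is real-rooted. The expected excess risk is a quadratic function of the coefficients of $(1-\varphi(s))/s$. For fixed $l$, it converges coefficientwise to the corresponding Marchenko–Pastur integral, which has a positive definite Hessian. So the infimum over scalar chains also converges.

Put $\rho(s)=\lambda/(s+\lambda)$, and fix a closed interval $\mathcal I$ in the interior of the support. It suffices to bound $\int_{\mathcal I}(\varphi-\rho)^2ds$ from below, uniformly over real-rooted $\varphi$ of any degree.

Let $u=\log|\varphi|-\log\rho$, and let $\mathcal J$ be a component of $\mathcal I$ with the roots of $\varphi$ removed. On $\mathcal J$,
$$u''(s)=-\sum_{\varphi(z)=0}(s-z)^{-2}-(s+\lambda)^{-2}.$$
Either an endpoint of $\mathcal J$ is a root or $\mathcal J=\mathcal I$. In both cases $u''\le-\gamma/|\mathcal J|^2$, with $\gamma=|\mathcal I|^2/(\max\mathcal I+\lambda)^2\le1$.

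For any $\chi,\eta>0$, the set where $|u'|<\chi$ has length at most $2\chi|\mathcal J|^2/\gamma$. Outside it, the set where $|u|\le\eta$ has length at most $4\eta/\chi$. Taking $\eta=\gamma/144$ and $\chi=\gamma/(12|\mathcal J|)$ shows that $|u|>\eta$ on at least half of $\mathcal J$. Hence $|\varphi-\rho|\ge(1-e^{-\eta})\min_{\mathcal I}\rho$ on at least half of $\mathcal I$. □

**Proof of Proposition 5.** On $\mathcal K$, every factor $I-M_k\Sigma$ has least singular value at least $1/2$. In a fixed eigenbasis, its determinant is affine in each eigenvalue and does not vanish. So $\log|\det R|$ is concave in each eigenvalue separately.

Let $\Sigma_0=s_0I$ with $s_0=(1+\kappa)/2$, and let $\Sigma_1$ be drawn from the second component of the ensemble. Applying Jensen's inequality to one eigenvalue at a time gives
$$\mathbb E\log|\det R(\Sigma_1)|\le\log|\det R(\Sigma_0)| .$$
All singular values of $R$ are at least $2^{-l}$, so
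$$\Psi-l\,r(\Sigma)\le\log|\det R|\le\Psi .$$
On the other hand,
$$\mathbb E\,\Psi^\star(\Sigma_1)-\Psi^\star(\Sigma_0)=\gamma d,\qquad \gamma=\log\frac{s_0+\lambda}{\sqrt{(1+\lambda)(\kappa+\lambda)}}>0 .$$
Let $\bar\varepsilon^2$ be the mean of $\varepsilon(\Sigma)^2$ over the ensemble. Combining these displays with (2) yields
$$\gamma\le2\bar\varepsilon/\mu+2l\bar\varepsilon^2/\mu^2 .$$
Hence $\bar\varepsilon^2\ge c/l$, and (1) completes the proof. □
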